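# Limits of code optimization and the gain from damping in zero temperature decoding of low-density parity-check codes at low noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far code design can improve zero temperature belief propagation (the min-sum algorithm with parallel updates) on the binary symmetric channel, to leading order as the flip rate $p$ tends to zero. Success is understood in the sense of density evolution. All bits are transmitted, all degrees are at least two, and redundancy means the number of checks per bit. Among irregular ensembles specified by two degree distributions, the least redundancy is $8/\ln2\approx11.54$ times Shannon's value, and regular codes already attain it. Among all protographs, including spatially coupled ones, the least redundancy is $48\ln2/\pi^2\approx3.37$ times Shannon's value. This is attained by layered codes, tuned to $p$, on which the decoder erases its own failed attempts at every second step. With a damping factor that depends on $p$ but is constant in time, a regular code needs at most $3.19$ times Shannon's value. At low noise, damping therefore gains more than any choice of graph can.

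## I. Introduction

Reliable transmission over a binary symmetric channel with flip rate $p$ requires at least $H_2(p)$ parity checks per bit, where $H_2$ is the binary entropy [1]. Low-density parity-check (LDPC) codes [2] reach this limit under belief propagation at the Nishimori temperature. This was proved for spatially coupled codes in Ref. [3], and recently by Mergen for uncoupled irregular ensembles (see Ref. [4]).

The zero temperature version of the algorithm, known as min-sum, is simpler and does not use the value of $p$. Huang [5] studied it at rate $1/2$ and found that its threshold can be raised either by making the code irregular or by giving the messages a memory. For the $(3,6)$ code, reinforcement raised the observed threshold to about $0.082$, close to the dynamical transition at $0.084$, and damping did almost as well. This suggests two questions. How much can code optimization gain? Can a good enough code make memory unnecessary?

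The closest earlier work is that of Bhattad, Rathi and Urbanke [6]. They derived the stability condition for min-sum, optimized degree distributions numerically on the Gaussian channel, and asked for an explanation of the gap to capacity that remained. Bounds based on the density of the parity-check matrix [2,7] do not measure this loss, since they apply equally to optimal decoding. For polar codes, Ref. [8] gives computable upper and lower bounds on the rate under the min-sum approximation. We know of no earlier determination of the optimal redundancy of LDPC codes under min-sum on the binary symmetric channel.

Here we answer both questions as $p\to0$, within density evolution and for codes without punctured bits. Put $L=\ln(1/p)$, so that $H_2(p)\sim pL/\ln2$.

First, we show that the best protograph needs redundancy $(48/\pi^2+o(1))pL$. The lower bound is uniform in the degrees, the size of the protograph and the number of iterations. The matching construction uses an oscillation of the decoder.

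Second, we show that optimizing the two degree distributions, as in Ref. [5], gains nothing at leading order. The optimum is $(8/\ln^22+o(1))pL$, and it is attained by regular codes.

Finally, the damped rule of Ref. [5], with a suitable damping factor, decodes a regular code of redundancy below $4.60\,pL$. This is less than $(48/\pi^2)pL\approx4.86\,pL$.

Section II defines the model. Section III contains estimates for single nodes, and Sec. IV states and proves the theorems. Section V is a summary. Two technical lemmas are proved in the appendices.

## II. Model

Consider a Tanner graph with $M$ bits and $rM$ checks. We call $r$ the *redundancy*; the design rate is $1-r$. All degrees are at least two, and every bit is transmitted. By symmetry we assume that the all-zero word is sent. The noise variables $\zeta_i$ are independent, equal to $-1$ with probability $p$ and to $+1$ otherwise.

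At zero temperature the strength of the channel field scales out. Starting from $u^0=0$, the *fields* $h$ and *messages* $u$ obey

$$
h^t_{i\to\mu}=\zeta_i+\sum_{\nu\in\partial i\setminus\mu}u^t_{\nu\to i},\qquad
u^{t+1}_{\mu\to i}=\Big(\prod_{j\in\partial\mu\setminus i}\operatorname{sgn}h^t_{j\to\mu}\Big)\min_{j\in\partial\mu\setminus i}|h^t_{j\to\mu}|. \tag{1}
$$

These quantities are integers. Bit $i$ is estimated by the sign of $H_i^t=\zeta_i+\sum_{\mu\in\partial i}u^t_{\mu\to i}$, with ties broken by a fair coin. The damped decoder of Ref. [5] starts from $h^0_{i\to\mu}=\zeta_i$ and replaces the first equation by

$$
h^t_{i\to\mu}=(1-\kappa)h^{t-1}_{i\to\mu}+\kappa\Big(\zeta_i+\sum_{\nu\in\partial i\setminus\mu}u^t_{\nu\to i}\Big),\qquad 0<\kappa\le1. \tag{2}
$$

The decoder is undamped unless we say otherwise.

Density evolution [9] runs these equations on a tree with independent noise at every bit. It gives the limit of large code length at fixed $t$. We consider two classes of codes.

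* A *protograph* [10] is any finite Tanner graph, with parallel edges allowed. The tree is its universal cover, which describes its large random lifts. This class includes spatially coupled protographs of any length.
* An *irregular ensemble* is given by finitely supported distributions $\Lambda_l$ and $\mathcal P_k$ of bit and check degrees. Its redundancy is $r=\langle l\rangle/\langle k\rangle$. The tree is random, and degrees reached along an edge have laws $\lambda_l=l\Lambda_l/\langle l\rangle$ and $\rho_k=k\mathcal P_k/\langle k\rangle$.

In both cases the inputs of a node are independent, and the inputs of a bit are independent of its own noise.

Let $P_b(t)$ be the error probability at time $t$, averaged over the bits. Decoding *succeeds* if $P_b(t)\to0$. We write $r_{\rm pro}(p)$, $r_{\rm irr}(p)$ and $r_{\rm reg}(p)$ for the infimum of the redundancies at which (1) succeeds at noise level $p$, over protographs, irregular ensembles and regular ensembles respectively.

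Throughout, $p$ is sufficiently small, and $o(1)$ refers to $p\to0$ with the other named constants fixed. We set

$$
\gamma=L^{-1/2},\qquad q=pL^7,\qquad n_*=\lceil 1/(pL^4)\rceil,\qquad L'=L-4\sqrt L .
$$

## III. Mean-field Computation

The evolution (1) is not monotone, so the lower bounds need a notion of an undecoded bit that survives oscillations. Call an integer random variable $S$

* *quiet* if $\mathbb P(S\ne0)\le\gamma$;
* *loud* if $\mathbb P(S<0)\ge q$ and $\mathbb P(S>0)\ge q$;
* *weak* if it is quiet or loud.

We use the same words for a field $\zeta+S$ with $S$ independent of $\zeta$. A bit whose total field $H$ is weak has error probability at least

$$
\min\{(1-\gamma)p,\ q/2\}=(1-\gamma)p. \tag{3}
$$

A message has *type* $(b,\eta)$ if it can be sampled as follows. With probability $\eta$ it is *exceptional* and has an arbitrary law. Otherwise it equals $\sigma W$, where $\sigma=\pm1$ has mean $b$ and $W$ is an independent integer variable. A sign with mean in $[0,b]$ is the product of such a $\sigma$ and an independent sign. Hence $b$ and $\eta$ may always be increased. Mixtures of laws of a given type have that type.

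Define the asymmetry

$$
a(u)=\sum_{z\ge1}|\mathbb P(u=z)-\mathbb P(u=-z)| .
$$

It is convex in the law of $u$ and is at most $\mathbb P(u\ne0)$. The law of $u$ has a symmetric component of mass $1-a(u)$. Therefore $u$ has type $(b,a(u))$ for every $b\ge0$.

### A. Check nodes

For $n\ge n_*$ put

$$
b_n=e^{-2(1-3\gamma)pn},\qquad \eta_n=e^{-pL^6n}.
$$

For $0\le n<n_*$ put $b_n=0$ and $\eta_n=1$.

**Lemma 1.** *If at least $\gamma n$ inputs of a message $u$ are loud, then $a(u)\le\eta_n$. If at least $n$ inputs are weak, then $u$ has type $(b_n,\eta_n)$.*

*Proof.* We may assume $n\ge n_*$. For integers $z\ge1$ let $g_h(z)=\mathbb P(h\ge z)-\mathbb P(h\le-z)$. As is standard for min-sum (see Ref. [6]), $g_u$ is the product of the functions $g_h$ of the inputs. The total variation of $g_h$ is $a(h)\le1$.

A loud input has $\mathbb P(h\le0)\ge q$ and $\mathbb P(h\ge0)\ge q$, because $S$ is an integer. Thus $|g_h|\le1-q$. Keep $A=\lceil\gamma n\rceil$ loud inputs, and merge the other inputs into one by the check rule, which is associative. The product rule for total variation gives

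$$
a(u)\le(A+1)(1-q)^{A-1}\le3n\,e^{-pL^{13/2}n}\le\eta_n .
$$

The last step uses $\ln(3n)\le pL^6n$ for $n\ge n_*$. This proves the first claim, and also the second when at least $\gamma n$ inputs are loud.

Otherwise, choose $\lceil(1-\gamma)n\rceil$ quiet inputs $\zeta+S$. By Hoeffding's inequality, at least $(1-3\gamma)n$ of them have $S=0$, except with probability $e^{-2\gamma^2n}\le\eta_n$. Condition on their variables $S$. The chosen inputs with $S=0$ have modulus one. The product of their signs is independent of all other inputs, and outside the exceptional event its mean lies in $[0,b_n]$. ∎

### B. Bit nodes

For $0\le b<1$ define

$$
\phi(b)=-\tfrac12\ln(1-b^2),\qquad \psi(b)=\phi(b)+\gamma\operatorname{artanh}^2b .
$$

The next proof uses the classical change of measure of Ref. [11].

**Lemma 2.** *(a) Let $\sigma_j$ be independent signs with means $b^{(j)}\in[0,1)$, and let $w_j$ be numbers, not all zero. Each of the events $\sum_j\sigma_jw_j<0$ and $\sum_j\sigma_jw_j>0$ has probability at least*

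$$
\tfrac18\exp\Big(-\sum_j\psi(b^{(j)})-3\sqrt L\Big).
$$

*(b) A sum of independent messages of types $(b^{(j)},\eta^{(j)})$ is weak if $\sum_j\eta^{(j)}\le\gamma/2$ and $\sum_j\psi(b^{(j)})\le L'$.*

*Proof.* (a) Under uniform signs the sum is symmetric and vanishes with probability at most $1/2$. Each event then has probability at least $1/4$. The density of the true law relative to the uniform one is

$$
\prod_j(1+b^{(j)}\sigma_j)=\exp\Big(X-\sum_j\phi(b^{(j)})\Big),\qquad X=\sum_j\sigma_j\operatorname{artanh}b^{(j)} .
$$

Under uniform signs, $X$ has mean zero and variance $V=\sum_j\operatorname{artanh}^2b^{(j)}$. So $X\ge-3\sqrt V$ except with probability $1/9$. Now use $1/4-1/9>1/8$ and $3\sqrt V\le\gamma V+3\sqrt L$.

(b) Suppose the sum is not quiet. With probability at least $\gamma/2$, no message is exceptional and some $W_j$ is nonzero. Conditioning on this event and on the $W_j$, part (a) shows that each sign of the sum has probability at least $(\gamma/16)\,p\,e^{\sqrt L}\ge q$. ∎

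We measure the help that a message with $n$ weak inputs can give by

$$
f(n)=\psi(b_n)+L^2\eta_n .
$$

Since $1/L\le\gamma/2$, Lemmas 1 and 2(b) give the following rule. If the $j$th of several independent messages has at least $n_j$ weak inputs, then

$$
\sum_jf(n_j)\le L'\quad\Longrightarrow\quad\text{the sum of the messages is weak}. \tag{4}
$$

Our two sharp constants come from the identities

$$
\int_0^\infty\phi(e^{-2c})\,dc=\frac{\pi^2}{48},\qquad \max_{c>0}\,c\,\phi(e^{-2c})=\frac{\ln^22}{8}. \tag{5}
$$

Appendix A proves these together with the following lemma.

**Lemma 3.** *The function $f$ is nonincreasing, and $\psi(b_n)\le\sqrt L$ for all $n$. There is an absolute constant $C$ such that*

$$
p\sum_{n\ge0}f(n)\le\frac{\pi^2}{48}+C\gamma, \tag{6}
$$

*and, for $n\ge1$ and $y=pn$,*

$$
y\,f(n-1)\le\min\Big\{\frac{\ln^22}{8}+C\gamma,\ C\sqrt y,\ \frac Cy\Big\}. \tag{7}
$$

### C. Convergence to the ferromagnetic state

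For the constructions we use $B_s(X)=\mathbb E\,e^{-sX}$ with $s>0$, as in Ref. [6]. It bounds $\mathbb P(X\le0)$ and is multiplicative over independent sums. A message is never smaller than its smallest input. This observation and Jensen's inequality give

$$
B_s(u)\le\sum_{\text{inputs }h}B_s(h),\qquad B_s(X)\le B_{s'}(X)^{s/s'}\quad(s\le s'). \tag{8}
$$

**Lemma 4.** *Suppose that bit degrees are at least $12$ and check degrees are at most $p^{-4/3}$. Let $0<\kappa\le1$ and $0<s\le3L$. If at some time all fields have $B_s\le p^2$, then decoding succeeds.*

*Proof.* Let $B\le p^2$ bound $B_s$ for all current fields. The next messages have $B_s\le p^{-4/3}B\le B^{1/3}$. Also $B_s(\zeta)\le p^{-3}\le B^{-3/2}$. So the sum of $\zeta$ and at least eleven of these messages has $B_s\le B^2$. In particular, the next error probability is at most $B^2$. By Hölder's inequality and (2), the next fields have $B_s\le B^{1-\kappa}B^{2\kappa}=B^{1+\kappa}$. Iterating proves the claim. ∎

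## IV. Results and Discussions

### A. A lower bound for every protograph

**Theorem 1.** *There are absolute constants $C$ and $p_0>0$ such that, for $p<p_0$, every protograph of redundancy $r$ and every $t$,*

$$
P_b(t)\ge(1-\gamma)\,p\,\Big[1-\Big(\frac{\pi^2}{48}+C\gamma\Big)\frac{r}{pL}\Big].
$$

*Proof.* We find a set of bits that keep each other weak. The procedure resembles the peeling that finds stopping sets on the erasure channel [9].

For a set $U$ of bits, let $n_\mu(U)$ be the number of edges between check $\mu$ and $U$. Start with $U$ equal to the set of all bits. As long as some $i\in U$ satisfies

$$
\sum_{\text{edges }(i,\mu)}f\big(n_\mu(U)-1\big)>L', \tag{9}
$$

remove it from $U$, and charge each term of the sum to the corresponding check.

Suppose the removed bit has $w$ edges to a check with $n_\mu(U)=n$. That check is charged $wf(n-1)\le f(n-1)+\dots+f(n-w)$, and its count falls to $n-w$. So each check is charged at most $\sum_nf(n)$ in total. Each removal generates a charge greater than $L'$. The final set therefore satisfies

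$$
\frac{|U|}{M}\ge1-\frac r{L'}\sum_{n\ge0}f(n). \tag{10}
$$

At time zero all fields are quiet. Suppose that all fields leaving $U$ are weak at time $t$. A message from $\mu$ to $i\in U$ at time $t+1$ then has at least $n_\mu(U)-1$ weak inputs. Since (9) fails for $i$, rule (4) shows that the sum of any subset of its incoming messages is weak.

By induction, all outgoing fields and total fields of bits in $U$ are weak at all times. Equations (3), (6) and (10) finish the proof. ∎

The same proof applies to any update schedule fixed in advance. It also applies if messages pass through odd maps $\mathbb Z\to\mathbb Z$, such as clipping or integer offsets, because these maps preserve types. What it uses is that a nonzero sum of messages is at least as large in modulus as the channel field.

### B. Layered codes attaining the bound

In Theorem 1 a check is fully used only if it helps bits at every value of $n_\mu(U)$. This suggests decoding the bits in layers. The difficulty is that each attempt corrupts the layers that are not yet ready.

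We arrange that those layers produce many fields that are exactly zero. These make their checks send zero, which returns the corrupted bits to their channel values. A few extra checks protect the layers already decoded.

**Theorem 2.** *As $p\to0$,*

$$
r_{\rm pro}(p)=\Big(\frac{48}{\pi^2}+o(1)\Big)pL=\Big(\frac{48\ln2}{\pi^2}+o(1)\Big)H_2(p).
$$

*Proof.* Theorem 1 gives the lower bound.

**The code.** Fix $\Delta>0$ and an integer $J\ge1$. For $1\le j\le J$ put

$$
\theta_j=e^{-2j\Delta},\qquad \phi_j=\phi(\theta_j),\qquad s_j=\operatorname{artanh}\theta_j .
$$

These sequences are strictly decreasing. Fix $\varepsilon\in(0,1/2)$ so small that

$$
(1+3\varepsilon)\phi_j/\phi_{j-1}\le1-2\varepsilon\qquad(2\le j\le J). \tag{11}
$$

Let $s=s_J$ and $\delta=\varepsilon s/s_1$. Fix an even integer $l_0$ with $(l_0-1)\delta\ge3$. Finally, let $k=\lceil\Delta/p\rceil$, and choose even integers $l_j=(1+3\varepsilon)L/\phi_j+O(1)$.

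The bits form $J$ layers. Each *shared* check has $k$ edges into every layer. Each *private* check has $k$ edges, all into one layer. A bit in layer $j$ has $l_j$ edges to shared checks and $l_0$ edges to private checks. Such a protograph exists whenever the number of shared checks is divisible by $l_1,\dots,l_J$. Its redundancy is

$$
r=\Big(\sum_{j=1}^J\frac{k}{l_j}\Big)^{-1}+\frac{l_0}{k}
=\frac{1+3\varepsilon+o(1)}{\sum_{j=1}^J\Delta\phi_j}\,pL. \tag{12}
$$

**The induction.** Call a quantity *negligible* if it is at most $\exp(-p^{-c})$ for some constant $c>0$. Up to time $2J$, all fields and messages are deterministically bounded by $L^{O(1)}$. An event of negligible probability therefore contributes negligibly to $B_{s'}$ for any fixed $s'$.

A layer is *fresh* if each outgoing field equals its channel value $\zeta$ except with negligible probability. It is *locked* if each outgoing field has $B_s\le p^2$. Suppose that at time $t=2(J-j)$ layers $1,\dots,j$ are fresh and the others are locked. This holds for $j=J$. We show that at time $t+2$ it holds with $j-1$ in place of $j$.

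We use one observation repeatedly. Suppose that a layer receives private messages with $B_s\le p^\delta$, and shared messages whose $B_s$ is at most one plus a negligible amount. Then its fields have $B_s\le(e^s+o(1))p^3\le p^2$, so it is locked. A locked layer generates such private messages at the next step, since $kp^2\le p^\delta$.

**Time $t+1$.** A shared message has $jk$ or $jk-1$ fresh inputs. Its modulus is thus at most one, except with negligible probability. Its locked inputs are all positive, except with probability $Jkp^2=o(1)$. Hence

$$
\mathbb P(u=\pm1)=\tfrac12(1\pm\theta_j)+o(1),\qquad B_{s_j}(u)=e^{-\phi_j}+o(1).
$$

By (8), $B_s(u)\le1$, so locked layers remain locked. Private messages in fresh layers have the same form, with $\theta_1$ in place of $\theta_j$, and have $B_{s_j}=O(1)$.

The fields of layer $j$ therefore satisfy

$$
B_{s_j}(h)\le O(1)\,\big(e^{-\phi_j}+o(1)\big)^{l_j-1}\le p^{1+2\varepsilon}. \tag{13}
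$$

Now take a field in a layer $i<j$. It receives one group of shared messages and one group of private messages. One group has even size and the other has odd size. The field vanishes if $\zeta=1$, the even group sums to $0$, and the odd group sums to $-1$. The requirement on the private group has probability bounded away from zero. Stirling's formula for the shared group and (11) give

$$
\mathbb P(h=0)\ge e^{-l_i\phi_j-o(L)}\ge p^{1-\varepsilon}. \tag{14}
$$

**Time $t+2$.** By (8) and (13), the private messages of layer $j$ have

$$
B_s\le(kp^{1+2\varepsilon})^{s/s_j}\le p^\delta .
$$

Suppose first that $j\ge2$. Every shared message, and every private message in a layer below $j$, has at least $k-1$ inputs satisfying (14). It is therefore zero except with probability $(1-p^{1-\varepsilon})^{k-1}$, which is negligible. Thus the layers below $j$ are fresh again, and the observation shows that layers $j,\dots,J$ are locked.

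If $j=1$, merge the inputs of a shared message that come from layer 1. Equations (8) and (13) give $B_s(u)\le p^\delta+Jkp^2\le1$. Again the observation shows that all layers are locked.

**Conclusion.** All layers are locked at time $2J$, so decoding succeeds by Lemma 4. In (12), let $p\to0$, then $\varepsilon\to0$, then $J\to\infty$, and finally $\Delta\to0$. The denominator tends to $\pi^2/48$ by (5). ∎

The graph is designed for the given $p$. We do not claim that it also succeeds at every smaller noise level.

### C. Irregular ensembles: no gain at leading order

**Theorem 3.** *As $p\to0$, both $r_{\rm irr}(p)$ and $r_{\rm reg}(p)$ equal*

$$
\Big(\frac{8}{\ln^22}+o(1)\Big)pL=\Big(\frac{8}{\ln2}+o(1)\Big)H_2(p).
$$

The degree distributions may depend on $p$ and spread over arbitrarily many scales. We first isolate one scale that receives too little help.

For a set $I$ of bit degrees with $\Lambda(I)>0$, let $d_I$ be the mean degree of the bits whose degree lies in $I$. Let $n_I$ be the number of inputs of a message that come from such bits. Given $k\sim\rho$, it has law $\mathrm{Bin}(k-1,\lambda(I))$. The next lemma is proved in Appendix B.

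**Lemma 5.** *For every $\varepsilon\in(0,1/10)$ there is a constant $K$ such that the following holds for all small $p$. Every irregular ensemble with $r\le(1-5\varepsilon)(8/\ln^22)pL$ has a set $I$ of degrees with*

$$
\Lambda(I)>0,\qquad \max I\le K\min I,\qquad d_I\,\mathbb Ef(n_I)\le(1-4\varepsilon)L .
$$

*Proof of Theorem 3.* In the construction of Theorem 2, take $J=1$ and $\Delta=(\ln2)/4$. Its covering tree is that of the $(l_0+l_1,k)$-regular ensemble, and $\Delta\phi_1=(\ln^22)/8$. This proves the upper bounds.

For the lower bounds, take an ensemble and a set $I$ as in Lemma 5, and put $D=\max I$. Then

$$
\bar\eta:=\mathbb E\eta_{n_I}\le\frac{\mathbb Ef(n_I)}{L^2}\le\frac{K}{LD}\le\frac{\gamma}{4D}. \tag{15}
$$

Call a time $t$ *balanced* if $a(u^t)\le\gamma/(2D)$. Time zero is balanced. At a balanced time messages have type $(0,\gamma/(2D))$, so by Lemma 2(b) any sum of at most $D$ of them is weak. By (3),

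$$
P_b(t)\ge\Lambda(I)(1-\gamma)p .
$$

It therefore suffices to show that if $t$ is balanced and $t+1$ is not, then $t+2$ is balanced.

At time $t$ the fields from bits with degrees in $I$ are weak. By Lemma 1, we can sample $u^{t+1}$ by first drawing $n=n_I$ and then drawing a message of type $(b_n,\eta_n)$. Attach to this sample the variable

$$
F=\psi(b_n)+L^2\,\mathbf 1\{\text{exceptional}\},\qquad \mathbb EF=\mathbb Ef(n_I).
$$

Since $t+1$ is not balanced, $\mathbb P(u^{t+1}\ne0)>\gamma/(2D)$. By (15), the sample is nonexceptional with $W\ne0$ with probability at least $\omega=\gamma/(4D)$. Using an independent coin, choose a subevent $G$ of this event with probability exactly $\omega$.

Consider a field at time $t+1$ leaving a bit of degree $l\in I$, where $l\le(1+\varepsilon)d_I$. Write it as $\zeta+S$, where $S$ is a sum of $l-1$ independent samples. For each sample $j$ define

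$$
A_j=G_j\cap\Big\{\sum_{i\ne j}F_i\le(1-2\varepsilon)L\Big\}.
$$

The sum has mean at most $(1-3\varepsilon)L$. Markov's inequality and independence give $\mathbb P(A_j)\ge\varepsilon\omega$. Also $\mathbb P(A_i\cap A_j)\le\omega^2$ for $i\ne j$. Since $l\omega\le\gamma$ and $l-1\ge D/(2K)$,

$$
\mathbb P\Big(\bigcup_jA_j\Big)\ge(l-1)\,\omega\,(\varepsilon-\gamma)\ge\frac{\varepsilon\gamma}{16K}.
$$

On this union no sample is exceptional and some $W_j$ is nonzero. By Lemma 3, the values $\psi(b_n)$ of the samples sum to at most $(1-2\varepsilon)L+\sqrt L$. The union is defined without reference to the signs $\sigma_j$. Conditioning on everything except these signs, Lemma 2(a) gives

$$
\min\{\mathbb P(S<0),\mathbb P(S>0)\}\ge\frac{\varepsilon\gamma}{128K}\,e^{-(1-2\varepsilon)L-4\sqrt L}\ge p^{1-\varepsilon}.
$$

By Markov's inequality, the condition $l\le(1+\varepsilon)d_I$ holds for a fraction at least $\varepsilon/(1+\varepsilon)$ of the bits with degrees in $I$. These bits carry a fraction at least $\varepsilon/(2K)$ of the corresponding edges. Since $\varepsilon p^{1-\varepsilon}/(2K)\ge q$, a field at time $t+1$, conditioned only on its bit having degree in $I$, is loud.

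Lemma 1 and convexity now give $a(u^{t+2})\le\bar\eta$. By (15), time $t+2$ is balanced. ∎

The two constants in (5) thus have a simple meaning. In a layered code each check helps every layer in turn, which gives the integral. In an irregular ensemble each check effectively helps one scale of degrees, which gives the maximum.

### D. Improvement by damping

Damping allows a bit to give its messages less weight than its channel field. The first iteration then acts as a threshold test, much as in Gallager's hard-decision algorithm [2].

**Theorem 4.** *Fix $\varepsilon>0$. For all sufficiently small $p$, the damped decoder (2) succeeds on a regular ensemble of redundancy*

$$
r=(1+\varepsilon+o(1))\,\frac{3}{\ln(3/2)\,\ln5}\;pL ,
$$

*with a damping factor $\kappa=\Theta(1/L)$ that is constant in time.*

The constant is $4.597\ldots$, whereas $48/\pi^2=4.863\ldots$. For small $\varepsilon$ and $p$, the undamped decoder fails on every protograph of this redundancy.

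*Proof.* Put $\theta=2/3$ and $\Delta=\frac12\ln\frac32$. Choose $\delta\in(0,1/9)$ with $(1+\varepsilon)(1-\delta)>1+3\delta$, and set

$$
k=\Big\lceil\frac\Delta p\Big\rceil,\qquad l=\Big\lceil\frac{(1+\varepsilon)L}{\theta\ln5}\Big\rceil,\qquad \kappa=\frac{1+3\delta}{\theta l}.
$$

Then $l/k$ has the stated value, and $3/2\le\kappa l\le2$.

We have $h^1=\zeta+\kappa S$, where $S$ is a sum of $l-1$ independent signs with mean $\theta+o(1)$. We bound the probability that $h^1<\delta$.

* If $\zeta=-1$, this requires $S/l<\theta(1+\delta)/(1+3\delta)$. By Hoeffding's inequality, the conditional probability is $e^{-\Omega(L)}$.
* If $\zeta=1$, it requires $S/l<-\theta(1-\delta)/(1+3\delta)$. Each sign has $B_{\ln5}=1+o(1)$. The conditional probability is therefore at most
$$
\exp\Big(-\frac{(1+\varepsilon)(1-\delta)}{1+3\delta}L+o(L)\Big).
$$

Together these give $\mathbb P(h^1<\delta)\le p^{1+c}$ for some constant $c>0$.

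Let $t_0=1+\lceil4/\delta\rceil$. Since $\kappa l\le2$, all fields and messages up to time $t_0$ are bounded in modulus by a constant $C_0$ independent of $p$.

Suppose $1\le t<t_0$ and $\mathbb P(h^t<\delta)\le2p^{1+c}$. Each message at time $t+1$ is then below $\delta$ with probability $O(p^c)$. The probability that this happens for more than $\sqrt L$ of the inputs of a field is at most

$$
2^l\,O(p^c)^{\sqrt L}\le e^{-c'L^{3/2}}
$$

for some constant $c'>0$. Outside this event, (2) gives

$$
h^{t+1}-h^t\ge\kappa l\delta-O(L^{-1/2})\ge\delta .
$$

So $\mathbb P(h^t<\delta)$ increases by at most $e^{-c'L^{3/2}}$ per step, and the hypothesis holds up to time $t_0$.

Since $h^1\ge-3$, we obtain $h^{t_0}\ge1$ except with probability $t_0e^{-c'L^{3/2}}$. Consequently

$$
B_{3L}(h^{t_0})\le p^3+t_0\,e^{3C_0L-c'L^{3/2}}\le p^2 ,
$$

and Lemma 4 completes the proof. ∎

## V. Summary

Within density evolution and without puncturing, the least redundancy for zero temperature decoding behaves as follows when $p\to0$.

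| Codes | Decoder | Least redundancy divided by $H_2(p)$ |
|---|---|---|
| Regular ensembles | undamped | $8/\ln2\approx11.54$ |
| All irregular ensembles | undamped | $8/\ln2\approx11.54$ |
| All protographs | undamped | $48\ln2/\pi^2\approx3.37$ |
| Regular ensembles | constant damping, chosen for $p$ | at most $3.19$ |

In this limit the two improvements proposed in Ref. [5] behave very differently. The gain from irregular degrees disappears at leading order. Damping reduces the redundancy of regular codes by a factor of more than $3.6$, which no change of graph can match.

The results are asymptotic and give no numerical bound at rate $1/2$. They do not cover reinforcement, which feeds the total field back into the channel field. It remains open whether constant damping on an optimized graph can bring the ratio in the table down to one.

## Appendix A: Proof of Eq. (5) and Lemma 3

We have $\phi(e^{-2c})=\sum_{j\ge1}e^{-4jc}/(2j)$. Its integral is $\sum_j1/(8j^2)=\pi^2/48$.

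With $z=e^{-4c}$ we also have $c\,\phi(e^{-2c})=\frac18\ln z\,\ln(1-z)$, which is symmetric about $z=1/2$. Its derivative in $z$ has the sign of $(1-z)\ln(1-z)-z\ln z$. This last function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. The maximum is therefore at $z=1/2$, which proves (5).

Both $\phi(e^{-2c})$ and $\operatorname{artanh}^2(e^{-2c})$ decrease in $c$. They are $O(\ln^2(1/c))$ as $c\to0$ and $O(e^{-4c})$ as $c\to\infty$. In particular, both are

$$
O\big(\min\{c^{-1/2},c^{-2}\}\big). \tag{A1}
$$

For $n\ge n_*$ we have $b_n=e^{-2c_n}$ with $c_n=(1-3\gamma)pn\ge1/(2L^4)$. Hence $\psi(b_n)=O(\ln^2L)\le\sqrt L$. Also $\eta_n\le e^{-L^2}$. Thus $f$ equals $L^2$ below $n_*$, is smaller at $n_*$, and decreases from there on.

For (6), the terms with $n<n_*$ contribute $pL^2n_*=O(L^{-2})$. The remaining terms $L^2\eta_n$ contribute at most $L^{-4}$. By monotonicity and (A1),

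$$
p\sum_{n\ge n_*}\psi(b_n)\le\frac1{1-3\gamma}\int_0^\infty\psi(e^{-2c})\,dc=\frac{\pi^2}{48}+O(\gamma).
$$

For (7), first let $n\le n_*$. Then $y\le2L^{-4}$ and $yf(n-1)=yL^2\le\sqrt{2y}\le2L^{-2}$, which gives all three bounds.

If $n>n_*$, then $c_{n-1}=(1-O(\gamma))y$. The term $y\psi(b_{n-1})$ satisfies the three bounds by (5) and (A1). The other term is at most $yL^2e^{-L^6y/2}$, which is $O(\min\{\gamma,\sqrt y,1/y\})$. ∎

## Appendix B: Proof of Lemma 5

Let $I$ be a set of degrees with $\Lambda(I)>0$. Put $x=\lambda(I)$, and let $X_k$ have law $\mathrm{Bin}(k,x)$. We have $\Lambda(I)d_I=x\langle l\rangle$ and $\rho_k=rk\mathcal P_k/\langle l\rangle$. Size-biasing the binomial law gives

$$
\Lambda(I)\,d_I\,\mathbb Ef(n_I)=r\sum_k\mathcal P_k\,\mathbb E\big[X_kf(X_k-1)\big], \tag{B1}
$$

where the expression in brackets is zero when $X_k=0$.

Use (7), together with $\mathbb E\sqrt{X_k}\le\sqrt{kx}$ and $\mathbb E[\mathbf 1\{X_k\ge1\}/X_k]\le2/(kx)$. With $y=pkx$ this yields

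$$
p\,\mathbb E\big[X_kf(X_k-1)\big]\le\min\Big\{\frac{\ln^22}{8}+C\gamma,\ C\sqrt y,\ \frac{2C}y\Big\}. \tag{B2}
$$

We now choose disjoint sets of degrees that cover almost all bits and have well separated values of $x$.

Fix a large integer $T$, and divide the degrees into blocks $[T^{2i},T^{2i+2})$, $i\ge0$. Delete the blocks in one residue class of $i$ modulo $T$, chosen to have total $\Lambda$-mass at most $1/T$. Number the remaining runs of consecutive blocks $I_0,I_1,\dots$ in increasing order. Within a run, degrees differ by a factor of at most $K=T^{2T}$. For $j>i$, every degree in $I_j$ is at least $T^{2(j-i)}$ times every degree in $I_i$.

Put $v_j=\Lambda(I_j)$. Discard $I_j$ if $v_j=0$, or if $v_j<T^{-(j-i)}v_i$ for some $i<j$. The discarded mass is at most

$$
\sum_iv_i\sum_{j>i}T^{-(j-i)}\le\frac1{T-1}.
$$

The retained runs therefore have total mass at least $1-3/T$. For retained $i<j$,

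$$
\frac{\lambda(I_j)}{\lambda(I_i)}=\frac{v_jd_{I_j}}{v_id_{I_i}}\ge T^{j-i}.
$$

For each $k$, at most one of the retained values $y_j=pk\lambda(I_j)$ lies in $(T^{-1/2},T^{1/2})$. Apply the first bound in (B2) to that value. The other two bounds give geometric series for the remaining values, with total $O(T^{-1/4})$. Summing (B1) over the retained runs, and using the hypothesis on $r$, gives

$$
\sum_jv_j\,d_{I_j}\,\mathbb Ef(n_{I_j})\le(1-5\varepsilon)\big(1+O(\gamma)+O(T^{-1/4})\big)L .
$$

The implied constants are absolute. Take $T$ large in terms of $\varepsilon$, and then $p$ small. Since the retained $v_j$ sum to at least $1-3/T$, some retained run satisfies $d_{I_j}\mathbb Ef(n_{I_j})\le(1-4\varepsilon)L$. ∎
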